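# A Short Proof of the Variational Formula for Functionals of a Poisson Process

Claude

*Autonomous unpublished manuscript*

**Abstract:** Molchanov and Zuyev expanded the expectation $\mathbf E_{\mu+\eta}F$ of a Poisson functional in powers of $\eta$, for finite signed measures $\mu,\eta$ and for $F$ bounded by a product of integrable weights. We prove their theorem with no combinatorics and no rearrangement of series. For a product functional the expansion is the identity $e^{s+t}=e^s\sum_n t^n/n!$, and the monotone class theorem gives the general case. The same argument covers $\sigma$-finite intensities $\mu,\mu+\eta\ge0$ when $\eta$ is finite and $\mathbf E_{\mu+|\eta|}|F|<\infty$. With one more inequality it gives Last's theorem on square integrable perturbations and functionals.

**Key-words:** Poisson process, perturbation analysis, difference operator, generating functional, monotone class theorem

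**AMS Subject Classification:** 60G55, 60H07

## 1 Introduction

The distribution of a Poisson process $\Pi$ is determined by its intensity measure $\mu$, so the expectation $\mathbf E_\mu F(\Pi)$ of a functional is a function of $\mu$. Molchanov and Zuyev [6, Theorem 2.1] found its Taylor series. If $\mu$ and $\eta$ are finite signed measures and $F$ satisfies a growth condition of product form, then

$$
\mathbf E_{\mu+\eta}F=\sum_{n=0}^\infty\frac1{n!}\int_{X^n}\overline{\Delta^n_\mu}F(x_1,\dots,x_n)\,\eta(dx_1)\cdots\eta(dx_n),\tag{1.1}
$$

where $\overline{\Delta^n_\mu}F$ is the expected $n$-th order difference of $F$. This is the main theorem of [6] in the sense that it supplies the derivatives on which the optimisation of Poisson functionals in that paper rests. We do not treat the optimisation results here.

The proof in [6] splits $(\mu+\eta)^n$ into mixed products, collects them by the number of factors $\eta$, multiplies the result by the series of $e^{-\eta(X)}$ and collects terms again. The shortest version known to us is that of Last [2, Theorem 3.1], which treats non-negative $\mu$ and $\eta$. It uses the superposition theorem and rearranges a double series with binomial coefficients. For signed and possibly infinite perturbations, Last [2, Theorem 4.1] combines the Fock space representation of [3] with likelihood ratios of Poisson processes. A textbook account is given in [4, Chapter 19]. See [5] for the history and recent applications, and [7] for early work on Taylor expansions of Poisson measures.

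The proof given below avoids these computations. Both sides of (1.1) are linear in $F$ and respect dominated convergence, so it suffices to compare them on product functionals, where the comparison takes one line. Signs of the measures play no part. Apart from the definition of $\mathbf E_\mu$ and elementary integration theory, the only tool is the monotone class theorem.

Testing an identity on generating functionals is a classical device. We borrow it in the form used by Last and Penrose to prove the Fock space representation (cf. [3, Lemmas 2.1 and 2.2]), and identities (2.5) below appear there for non-negative measures. What we have not found in the literature is its direct application to (1.1). The contribution of this paper lies in the proofs, and we claim no novelty for the statements.

Section 2.1 contains the complete proof of the theorem of Molchanov and Zuyev. Section 2.2 derives its corollary on Fréchet derivatives, and Section 2.3 treats infinite intensity measures. In Section 3 we apply the method to Last's theorem. The main proof does not depend on these later parts.

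The notation is as follows.

- $X$: a locally compact Polish space with its Borel $\sigma$-algebra. All sets and functions considered are measurable.
- $\widetilde{\mathbb M}$: the Banach space of finite signed measures on $X$, with norm $\|\nu\|=|\nu|(X)$.
- $\langle h,\nu\rangle=\int h\,d\nu$, and $\nu^n$ is the $n$-fold product of $\nu$.
- $\mathcal N$: the set of configurations, i.e. $\sigma$-finite measures $N=\sum_i\delta_{x_i}$ with finitely or countably many terms. Its $\sigma$-algebra is generated by the counts $N(B)$.
- $F$: a real-valued function on $\mathcal N$.
- $G_h$: the product functional $G_h(\sum_i\delta_{x_i})=\prod_ih(x_i)$, the empty product being $1$. For infinite configurations it is used only with $0<h\le1$.

## 2 Expansion under finite perturbations

### 2.1 Finite signed measures

Following [6], for $\nu\in\widetilde{\mathbb M}$ put

$$
\mathbf E_\nu F=\mathbf E_\nu F(\Pi)=e^{-\nu(X)}\sum_{k=0}^\infty\frac1{k!}\int_{X^k}F(\delta_{y_1}+\dots+\delta_{y_k})\,\nu^k(dy).\tag{2.1}
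$$

For $\nu\ge0$ this is the expectation for the Poisson process with intensity measure $\nu$. In general it is an integral with respect to a finite signed measure on the finite configurations. We say that it exists if $\mathbf E_{|\nu|}|F|<\infty$, and then $|\mathbf E_\nu F|\le e^{2\|\nu\|}\,\mathbf E_{|\nu|}|F|$. Only finite configurations occur in Sections 2.1 and 2.2.

Let $\Delta_xF(N)=F(N+\delta_x)-F(N)$. For $x=(x_1,\dots,x_n)$ write

$$
\Delta^nF(x;N)=\Delta_{x_1}\cdots\Delta_{x_n}F(N)=\sum_{J\subseteq\{1,\dots,n\}}(-1)^{n-|J|}F\Big(N+\sum_{j\in J}\delta_{x_j}\Big)\tag{2.2}
$$

and $\overline{\Delta^n_\mu}F(x)=\mathbf E_\mu\Delta^nF(x;\Pi)$. The term $n=0$ in (1.1) is $\mathbf E_\mu F$.

We use the following standard form of the monotone class theorem (cf. [1, Theorem I.21]).

> *Let $\mathcal H$ be a vector space of bounded real functions on a set. Suppose that $\mathcal H$ contains the constants and is closed under pointwise limits of uniformly bounded sequences. If $\mathcal H$ contains a family that is closed under multiplication, then it contains every bounded function measurable with respect to the $\sigma$-algebra generated by that family.*

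It applies to the family $\{G_h:0<h\le1\}$. Indeed, $G_hG_{h'}=G_{hh'}$, and the family generates the $\sigma$-algebra on configurations because $G_h(N)=2^{-N(B)}$ for $h=1-\frac12\mathbb 1_B$.

**Theorem 2.1** (Molchanov and Zuyev). *Let $\mu,\eta\in\widetilde{\mathbb M}$. Suppose that $b>0$ and $g:X\to[0,\infty)$ satisfy $\langle g,|\mu|+|\eta|\rangle<\infty$ and*

$$
|F(\delta_{x_1}+\dots+\delta_{x_n})|\le b\,g(x_1)\cdots g(x_n)\tag{2.3}
$$

*for all $n\ge0$ and $(|\mu|+|\eta|)^n$-almost all $(x_1,\dots,x_n)$. Then $\mathbf E_\mu F$ and $\mathbf E_{\mu+\eta}F$ exist, the integrals and the series in (1.1) converge absolutely, and*

$$
\mathbf E_{\mu+\eta}F=\sum_{n=0}^\infty\frac1{n!}\int_{X^n}\overline{\Delta^n_\mu}F\,d\eta^n.\tag{2.4}
$$

*Proof.* First take $F=G_h$, where $h\ge0$ is $(|\mu|+|\eta|)$-integrable. Adding a point $x$ multiplies $G_h$ by $h(x)$, and the $k$-th integral in (2.1) equals $\langle h,\nu\rangle^k$. Hence, for $\nu=\mu$ and $\nu=\mu+\eta$,

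$$
\Delta^nG_h(x;N)=G_h(N)\prod_{i=1}^n\big(h(x_i)-1\big),\qquad \mathbf E_\nu G_h=e^{\langle h-1,\nu\rangle}.\tag{2.5}
$$

So (2.4) reads

$$
e^{\langle h-1,\mu+\eta\rangle}=e^{\langle h-1,\mu\rangle}\sum_{n=0}^\infty\frac{\langle h-1,\eta\rangle^n}{n!},\tag{2.6}
$$

which is true.

Now let $F$ be general. Setting $F=0$ where (2.3) fails changes none of the integrals, so we may write $F=\Phi G_g$ with $\Phi$ bounded. For any $\Phi$ with $|\Phi|\le b$, (2.2) gives

$$
|\Delta^n(\Phi G_g)(x;N)|\le b\,G_g(N)\prod_{i=1}^n\big(g(x_i)+1\big).\tag{2.7}
$$

Applying $\sum_n\frac1{n!}\int\mathbf E_{|\mu|}[\,\cdot\,]\,d|\eta|^n$ to this majorant gives $b\,e^{\langle g-1,|\mu|\rangle+\langle g+1,|\eta|\rangle}<\infty$. Also $\mathbf E_{|\mu+\eta|}G_g<\infty$. Thus both sides of (2.4) converge absolutely.

By dominated convergence, the bounded $\Phi$ for which $\Phi G_g$ satisfies (2.4) form a vector space closed under bounded pointwise limits. It contains every $G_h$ with $0<h\le1$, including the constant $G_1$, because $G_hG_g=G_{hg}$. By the monotone class theorem it contains every bounded $\Phi$. $\square$

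*Remark 2.1.* In [6] the bound (2.3) is required almost everywhere with respect to $\mu^n$ and $\eta^n$. This has to include the mixed products of $\mu$ and $\eta$, as it does above. To see why, take $X=\{0,1\}$, $\mu=\delta_0$ and $\eta=\delta_1$. Let $F=j!\,k!$ if there are $j\ge1$ points at $0$ and $k\ge1$ points at $1$, and let $F=0$ otherwise. Then $F$ vanishes $\mu^n$-almost everywhere and $\eta^n$-almost everywhere, but $\mathbf E_{\mu+\eta}F=\infty$.

*Remark 2.2.* Our integrand is the symmetric one of [6, (2.5)]. In [6, (2.4)] each $J$ in (2.2) is replaced by $\{1,\dots,|J|\}$. This leaves the integral unchanged, since $\eta^n$ is invariant under permutations.

### 2.2 Fréchet derivatives

**Corollary 2.2.** *Suppose that $|F(N)|\le b\,c^{N(X)}$ for some $b,c>0$ and all finite $N$. Then $\mu\mapsto\mathbf E_\mu F$ is analytic on $\widetilde{\mathbb M}$, and its $n$-th Fréchet derivative is*

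$$
D^n\mathbf E_\mu F[\eta_1,\dots,\eta_n]=\int_{X^n}\overline{\Delta^n_\mu}F(x_1,\dots,x_n)\,\eta_1(dx_1)\cdots\eta_n(dx_n).
$$

*Proof.* By (2.7) with $g=c$, the right-hand side is a symmetric $n$-linear form of norm at most $b\,e^{(1+c)\|\mu\|}(1+c)^n$. So (2.4) is a power series in $\eta$ with infinite radius of convergence, and these forms are its derivatives at $\eta=0$. $\square$

*Remark 2.3.* The hypothesis of [6, Corollary 2.2] looks weaker. It asks for (2.3) for every finite $\eta\ge0$, where $b$ and $g$ may depend on $\eta$. However, it implies ours.

Suppose that our hypothesis fails. Then there are configurations $N_k$ with $1\le n_k=N_k(X)<\infty$ and $|F(N_k)|\ge4^{kn_k}$. Put $\eta=\sum_{k\ge1}2^{-k}N_k/n_k$, and take the corresponding $g$ and $b\ge1$. The points of $N_k$ are atoms of $\eta$, so (2.3) holds at $N_k$. The inequality of arithmetic and geometric means gives $\langle g,N_k\rangle/n_k\ge4^k/b$. Hence $\langle g,\eta\rangle=\infty$, a contradiction.

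### 2.3 Infinite intensity measures

For a $\sigma$-finite $\nu\ge0$, let $\mathbf E_\nu$ be the expectation for the Poisson process with intensity measure $\nu$. The formula $\mathbf E_\nu G_h=e^{\langle h-1,\nu\rangle}$ remains valid for $0<h\le1$, with $e^{-\infty}=0$. It is the formula for the Laplace functional (cf. [4, Section 3.3]). No approximation by finite measures is therefore needed.

**Theorem 2.3.** *Let $\mu\ge0$ be $\sigma$-finite, and let $\eta\in\widetilde{\mathbb M}$ satisfy $\mu+\eta\ge0$. If $\mathbf E_{\mu+|\eta|}|F|<\infty$, then $\mathbf E_\mu F$ and $\mathbf E_{\mu+\eta}F$ exist and (2.4) holds with absolute convergence.*

*Proof.* For bounded $F$, the proof of Theorem 2.1 applies on $\mathcal N$ with $g=1$.

Let $\Sigma^nF$ be the sum in (2.2) with all signs replaced by $+$. Since $\Sigma^nG_h(x;N)=G_h(N)\prod_i(h(x_i)+1)$, the identity

$$
\sum_{n=0}^\infty\frac1{n!}\int_{X^n}\mathbf E_\mu\Sigma^nF(x;\Pi)\,|\eta|^n(dx)=e^{2\|\eta\|}\,\mathbf E_{\mu+|\eta|}F\tag{2.8}
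$$

holds for $F=G_h$ with $0<h\le1$. It extends to bounded $F$ by the monotone class theorem, and to all $F\ge0$ by monotone convergence.

Let $F_k=\max(-k,\min(F,k))$. Applying (2.4) to $|F_k|$ and then (2.8) to $|F|$ gives $\mathbf E_{\mu+\eta}|F_k|\le e^{2\|\eta\|}\mathbf E_{\mu+|\eta|}|F|$. Hence $\mathbf E_{\mu+\eta}|F|<\infty$. Moreover $|\Delta^nF_k|\le\Sigma^n|F|$, and this majorant is summable by (2.8). We may therefore let $k\to\infty$ in (2.4) for $F_k$. $\square$

*Remark 2.4.* For $\eta\ge0$ this is [2, Theorem 3.1]; see also [4, Theorem 19.3]. It contains Theorems 2.3 and 2.4 of [6] as well. There $F$ is the pointwise limit of the functionals $F(\Pi|_{X_k})$ along compact sets $X_k\uparrow X$, and these functionals are assumed uniformly bounded, or uniformly integrable under every finite perturbation of $\mu$. In both cases Fatou's lemma gives $\mathbf E_{\mu+|\eta|}|F|<\infty$.

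## 3 Square integrable perturbations

If $\eta$ is infinite, the majorant (2.7) is no longer summable and another continuity estimate is needed. Fix a $\sigma$-finite measure $\lambda\ge0$. Write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the scalar product and norm in $L^2(\lambda^n)$, and put $u^{\otimes n}(x)=u(x_1)\cdots u(x_n)$.

**Theorem 3.1** (Last [2, Theorem 4.1]). *Let $p,q\in L^2(\lambda)$ satisfy $1+p\ge0$ and $1+p+q\ge0$. Put $\mu=(1+p)\lambda$ and $\nu=(1+p+q)\lambda$. If $\mathbf E_\lambda F^2<\infty$, then*

$$
\mathbf E_\nu F=\sum_{n=0}^\infty\frac1{n!}\int_{X^n}\overline{\Delta^n_\mu}F\;q^{\otimes n}\,d\lambda^n,\tag{3.1}
$$

*where the integrals and the series converge absolutely.*

Let $\mathcal G$ be the linear span of the $G_{1+u}$ with $-1<u\le0$ and $\lambda\{u\ne0\}<\infty$. It contains the constants and is closed under multiplication. Since $\lambda$ is $\sigma$-finite, it generates the $\sigma$-algebra of $\mathcal N$.

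Let $\mathcal H$ be the smallest class that contains $\mathcal G$ and is closed under bounded pointwise limits. For fixed $F'$ and scalars $s,t$, the class $\{F:sF+tF'\in\mathcal H\}$ is closed under such limits. Using this first for $F'\in\mathcal G$ and then for $F'\in\mathcal H$ shows that $\mathcal H$ is a vector space. By the monotone class theorem, $\mathcal H$ consists of all bounded functionals.

The estimate we need comes from a variant of the computation in [3, Lemma 2.1].

**Lemma 3.2.** *Let $\mu=(1+p)\lambda\ge0$ with $p\in L^2(\lambda)$, and let $\mathbf E_\lambda F^2<\infty$. Then $\overline{\Delta^n_\mu}F$ exists $\lambda^n$-almost everywhere for each $n\ge0$, and*

$$
\sum_{n=0}^\infty\frac{\|\overline{\Delta^n_\mu}F\|_2^2}{2^n\,n!}\le e^{2\|p\|_2^2}\,\mathbf E_\lambda F^2.\tag{3.2}
$$

*Proof.* Let $F=\sum_j\alpha_jG_{1+u_j}\in\mathcal G$. Put $\beta_j=\alpha_je^{\langle u_j,\mu\rangle}$ and $v_j=u_j-2p$. By (2.5), $\overline{\Delta^n_\mu}F=\sum_j\beta_ju_j^{\otimes n}$ and

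$$
\begin{aligned}
e^{2\|p\|_2^2}\,\mathbf E_\lambda F^2
&=\sum_{j,k}\alpha_j\alpha_k\,e^{\langle u_j+u_k,\lambda\rangle+(u_j,u_k)+2\|p\|_2^2}\\
&=\sum_{j,k}\beta_j\beta_k\,e^{(u_j,u_k)/2}\,e^{(v_j,v_k)/2}\\
&=\sum_{n,m\ge0}\frac1{2^{n+m}\,n!\,m!}\Big\|\sum_j\beta_j\,u_j^{\otimes n}\otimes v_j^{\otimes m}\Big\|_2^2 .
\end{aligned}
$$

The terms with $m=0$ form the left-hand side of (3.2), so (3.2) holds on $\mathcal G$. By Fatou's lemma it is preserved under bounded pointwise limits. Hence it holds for all bounded $F$.

For general $F$, take the truncations $F_k$ of Section 2.3. Adding a point $x$ is the operator $1+\Delta_x$, so

$$
\mathbf E_\mu|F_k|(\Pi+\delta_{x_1}+\dots+\delta_{x_n})=\sum_{J\subseteq\{1,\dots,n\}}\overline{\Delta^{|J|}_\mu}|F_k|\big((x_j)_{j\in J}\big).
$$

If $\lambda(B)<\infty$, the bounded case shows that the integral of the right-hand side over $B^n$ is bounded in $k$. By monotone convergence, $\mathbf E_\mu|F|(\Pi+\delta_{x_1}+\dots+\delta_{x_n})<\infty$ almost everywhere, for every $n$. Therefore $\overline{\Delta^n_\mu}F$ exists and equals $\lim_k\overline{\Delta^n_\mu}F_k$ almost everywhere. Fatou's lemma gives (3.2). $\square$

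*Proof of Theorem 3.1.* By the Cauchy–Schwarz inequality and (3.2),

$$
\sum_{n=0}^\infty\frac1{n!}\int|\overline{\Delta^n_\mu}F|\,|q|^{\otimes n}\,d\lambda^n
\le\sum_{n=0}^\infty\frac{\|q\|_2^n}{n!}\,\|\overline{\Delta^n_\mu}F\|_2
\le e^{\|p\|_2^2+\|q\|_2^2}\,(\mathbf E_\lambda F^2)^{1/2}.
$$

The term $n=0$ of (3.2), applied to $\nu$ and $|F|$, gives $\mathbf E_\nu|F|\le e^{\|p+q\|_2^2}(\mathbf E_\lambda F^2)^{1/2}$. So both sides of (3.1) are linear in $F$ and continuous in the norm $(\mathbf E_\lambda F^2)^{1/2}$.

They agree on $\mathcal G$ by (2.6) with $\eta=q\lambda$. Hence they agree on $\mathcal H$, that is, for all bounded $F$. Bounded functionals are dense in this norm, which completes the proof. $\square$

## References

[1] Dellacherie, C. and Meyer, P.-A. (1978) *Probabilities and Potential.* North-Holland, Amsterdam.

[2] Last, G. (2014) Perturbation analysis of Poisson processes. *Bernoulli* **20**, 486–513.

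[3] Last, G. and Penrose, M. D. (2011) Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields* **150**, 663–690. Lemma numbers refer to arXiv:0909.3205.

[4] Last, G. and Penrose, M. (2017) *Lectures on the Poisson Process.* Cambridge University Press, Cambridge.

[5] Last, G. and Zuyev, S. (2026) Applications of the perturbation formula for Poisson processes to elementary and geometric probability. *Stochastics*, doi:10.1080/17442508.2026.2628880.

[6] Molchanov, I. and Zuyev, S. (1997) Variational analysis of functionals of a Poisson process. Research Report 3302, INRIA. Journal version: *Math. Oper. Res.* **25** (2000), 485–508. Theorem and formula numbers refer to the report.

[7] von Waldenfels, W. (1974) Taylor expansion of a Poisson measure. *Séminaire de Probabilités* **8**, 344–354.
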